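\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\WW}{\mathcal W}
\newcommand{\CC}{\mathcal C}
\newcommand{\Lo}{L^2_{\mathrm{odd}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arcosh}{arcosh}

\title{The Cost of Approximate Controllability for the Heat Equation on a Half-Plane with a Bounded Point-Wise Neumann Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

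\begin{document}
\maketitle

\begin{abstract}
The paper deals with the heat equation on the half-plane $x_1>0$ under the boundary condition $w_{x_1}(0,x_2,t)=u(t)\delta_0(x_2)$, where the control $u$ belongs to $L^\infty(0,T)$. Fardigola and Khalina proved that the states approximately reachable from $0$ are exactly the radial square-integrable functions. We make this theorem quantitative. For every radial target, every time $T$ and every tolerance $\eps$, the least $L^\infty$-norm of a control is estimated from both sides by one explicit quantity, up to logarithmic factors and a small change of $\eps$. The exact power exponent of this cost is expressed through the angle of a sector to which the target extends holomorphically with a prescribed bound. For the unit ball of radial $H^\gamma$-functions supported in $|x|\le R$, the logarithm of the worst cost is asymptotic to $(\pi R/4)\eps^{-1/\gamma}$. For every nonzero radial initial state with support radius $R\le\infty$, the logarithm of the cost of approximate null-controllability, divided by $\ln^{2/3}(1/\eps)$, has the upper limit $3(R^2/(2\pi^2T))^{1/3}$. The exact exponential rate as $T\to0$ is found as well, for all but countably many tolerances below the norm of the target. An example gives elementary controls of optimal order for Gaussian targets.

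\medskip\noindent\emph{Key words:} heat equation, approximate controllability, cost of control, point-wise control, half-plane.
\end{abstract}

\section{Introduction}\label{s1}

The paper is devoted to the size of the controls that solve the approximate controllability problem for the heat equation on a half-plane. In bounded domains, this question was studied in \cite{FCZ,Ph}, where the cost of approaching a target of finite smoothness within $\eps$ was bounded by the exponential of a negative power of $\eps$. Exactly reachable states on a half-line and on a segment were described in terms of holomorphic functions in \cite{AHS,HO}, and the small-time cost of reaching them on a segment was obtained in \cite{Gl}. On a half-line and on a half-space, boundary null-controllability fails \cite{MZ1,MZ2}, so approximate controllability is the natural problem there. For bounded Dirichlet controls, it was treated in \cite{FKh1} on a half-line and in \cite{FKh2} on a half-plane with a point-wise control.

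In \cite{FKh}, Fardigola and Khalina considered the system
\begin{align}
&w_t=\Delta w,&&x_1>0,\ x_2\in\R,\ t\in(0,T),\label{eq}\\
&w_{x_1}(0,x_2,t)=u(t)\delta_0(x_2),&&x_2\in\R,\ t\in(0,T),\label{bc}\\
&w(x,0)=w^0(x),&&x_1>0,\ x_2\in\R,\label{ic}
\end{align}
where $\delta_0$ is the Dirac distribution, $w^0$ is square integrable, and $u\in L^\infty(0,T)$. Their main theorem \cite[Theorem 3.13]{FKh} states that the closure of the set of states reachable from $0$ is the space $\HH$ of radial $L^2$-functions. They constructed approximating controls from Laguerre expansions, reduced exact controllability to a Markov moment problem, and proved that no nonzero state is null-controllable. They did not determine how large a control must be in order to give a prescribed error.

The closest quantitative result known to us is due to Brown and Grabovsky \cite[formula (4.1) and Theorem 4.1]{BG}. While studying the extrapolation of completely monotone functions, they found the exact asymptotics for the approximation of one exponential by Laplace transforms of functions from $L^2(0,1)$. In the language of \eqref{eq}--\eqref{ic}, this is the case of a Gaussian target and of controls measured in $L^2(0,T)$. Here we treat all targets in $\HH$ and measure the controls in $L^\infty(0,T)$, as in \cite{FKh}.

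Section \ref{s2} introduces two integral transforms. In Section \ref{s3}, the cost is defined and the following results are stated:
\begin{enumerate}
\item[1)] a description of the states reachable under a given bound on the control (Theorem \ref{t-exact});
\item[2)] a two-sided estimate of the cost for every radial target, with absolute constants and logarithmic losses (Theorem \ref{t-main}, the main result);
\item[3)] the exact power exponent of the cost for every radial target (Theorem \ref{t-power});
\item[4)] logarithmic asymptotics with exact constants for Sobolev balls of radial functions supported in a disc, and for small times (Theorems \ref{t-sob} and \ref{t-time});
\item[5)] the exact upper rate of growth of the cost of approximate null-controllability for every nonzero radial initial state (Theorem \ref{t-null}).
\end{enumerate}
Section \ref{s4} contains the properties of reachable states on which the proofs rest. Gaussian targets, including the one from the example in \cite{FKh}, are considered in Section \ref{s5}. The theorems of Section \ref{s3} are proved in Section \ref{s6}.

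Theorem \ref{t-main} contains the main theorem of \cite{FKh}, and Theorem \ref{t-null} contains the lack of null-controllability proved there. We use neither Laguerre expansions nor moment problems. Instead, a unitary map turns the control operator into a convolution on the whole line, and the bound on the control into a point-wise exponential bound. This map is the classical Lebedev--Skal'skaya transform \cite{LS,Ya}; related diagonalizations of the kernel $1/(y+y')$ by means of a differential operator can be found in \cite{Yaf,BG}. We then truncate a windowed Fourier transform of the target. The idea of thresholding in a system that almost diagonalizes an operator comes from inverse problems \cite{Do}.

\section{Notation and preliminary results}\label{s2}

Functions are complex-valued. The norm of $L^2(\R)$ or $L^2(\R^2)$ is denoted by $\|\cdot\|$, and the essential supremum norm by $\|\cdot\|_\infty$. We write $t_+=\max(t,0)$ and $\ln_+t=(\ln t)_+$. The letters $C$ and $c$ stand for positive constants. They are absolute in Sections \ref{s2} and \ref{s4} and in Theorem \ref{t-main} and its proof. Elsewhere they may depend on the data that are kept fixed.

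Let $\HH$ be the subspace of radial functions in $L^2(\R^2)$, and let $\Lo$ be the subspace of odd functions in $L^2(\R)$. A hat denotes the unitary Fourier transform; on the line, $\widehat q(\lambda)=(2\pi)^{-1/2}\int e^{-i\lambda s}q(s)\,ds$. The sine transform
\[
(Sq)(\lambda)=i\widehat q(\lambda)=\frac1{\sqrt{2\pi}}\int_\R q(s)\sin\lambda s\,ds,\qquad q\in\Lo,
\]
is a unitary involution of $\Lo$. Put
\[
m(\lambda)=\frac1{\sqrt{\cosh\pi\lambda}},\qquad p(s)=\frac{\cosh(s/2)}{\cosh s}.
\]
On the real line,
\begin{equation}\label{mp}
e^{-\pi|\lambda|/2}\le m(\lambda)\le\sqrt2\,e^{-\pi|\lambda|/2},\qquad e^{-|s|/2}\le p(s)\le2e^{-|s|/2}.
\end{equation}
We will use the classical integral
\begin{equation}\label{sech}
\int_\R\frac{e^{i\lambda z}}{\cosh\pi\lambda}\,d\lambda=\frac1{\cosh(z/2)},\qquad|\im z|<\pi.
\end{equation}

Fix $T>0$ and write $r=|x|^2/(4T)$, so that $\int_{\R^2}g(r)\,dx=4\pi T\int_0^\infty g(r)\,dr$. For $|\im z|<\pi/2$ and $f\in\HH$, set
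\begin{equation}\label{hdef}
E_z(x)=\frac{\sinh(z/2)}{2\pi\sqrt T}\,e^{-r\cosh z},\qquad h_f(z)=\int_{\R^2}E_z(x)f(x)\,dx.
\end{equation}
The function $h_f$ is odd and holomorphic in this strip. Consider also the operator
\[
A=-\tfrac14(x\cdot\nabla+1)^2+r^2+r.
\]
It is symmetric on the Schwartz space of $\R^2$ and preserves radial functions.

\begin{proposition}\label{p-K}
There is a unique unitary operator $K=K_T:\HH\to\Lo$ such that
\begin{equation}\label{KE}
(KE_z)(\lambda)=(2\pi)^{-1/2}m(\lambda)\sin\lambda z,\qquad|\im z|<\pi/2.
\end{equation}
It has the following properties:
\begin{enumerate}
\item[\rm(i)] $h_f=S(mKf)$ on $\R$, that is, $Kf=(Sh_f)/m$, for all $f\in\HH$;
\item[\rm(ii)] $KAf=\lambda^2Kf$ for all radial Schwartz functions $f$.
\end{enumerate}
\end{proposition}

Up to normalization, $K$ is the Lebedev--Skal'skaya transform. We include a short proof to fix the constants.

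\begin{proof}
For real $s$ and $t$, formula \eqref{sech} gives
\begin{align*}
\langle E_s,E_t\rangle&=\frac{\sinh(s/2)\sinh(t/2)}{\pi(\cosh s+\cosh t)}
=\frac1{4\pi}\left(\frac1{\cosh\frac{s-t}2}-\frac1{\cosh\frac{s+t}2}\right)\\
&=\frac1{2\pi}\int_\R m(\lambda)^2\sin\lambda s\,\sin\lambda t\,d\lambda.
\end{align*}
The family $\{E_s\}_{s\in\R}$ is complete in $\HH$ by the uniqueness theorem for the Laplace transform. The family $\{m(\lambda)\sin\lambda s\}_{s\in\R}$ is complete in $\Lo$ by the uniqueness theorem for the Fourier transform. Hence \eqref{KE} with real $z$ defines a unitary operator. Both sides of \eqref{KE} are holomorphic $L^2$-valued functions of $z$, so the identity holds in the strip. Property (i) is the equality $\langle f,E_s\rangle=\langle Kf,KE_s\rangle$.

On radial functions, $\frac12(x\cdot\nabla+1)=r\partial_r+\frac12$. With $y=\cosh s$, we have
\[
\big(r\partial_r+\tfrac12\big)^2E_s=\big(\tfrac14-2ry+r^2y^2\big)E_s,\qquad
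\partial_s^2E_s=\big(\tfrac14-2ry+r^2y^2-r^2-r\big)E_s.
\]
Thus $AE_s=-\partial_s^2E_s$ and $h_{Af}=-h_f''$. Together with (i), this proves (ii).
\end{proof}

Let $\chi(\lambda)=\pi^{-1/4}e^{-\lambda^2/2}$. The windowed Fourier transform (see, e.g., \cite{Gr}) is
\[
(V\Phi)(\nu,s)=\frac1{\sqrt{2\pi}}\int_\R\Phi(\lambda)\chi(\lambda-\nu)e^{i\lambda s}\,d\lambda,\qquad(\nu,s)\in\R^2.
\]
By the Plancherel theorem, $V$ is an isometry of $L^2(\R)$ into $L^2(\R^2)$. Hence $V^*V=I$ and $\|V^*\|=1$. Also $|V\Phi|\le\|\Phi\|$ everywhere. Both $V$ and $V^*$ preserve oddness, where a function $Z$ on $\R^2$ is called odd if $Z(-\nu,-s)=-Z(\nu,s)$.

For $\nu\in\R$, introduce the entire functions
\[
k_\nu^\pm(z)=\frac1{2\pi}\int_\R m(\lambda)^{\pm1}\chi(\lambda-\nu)e^{i\lambda z}\,d\lambda.
\]
The convolution theorem and Proposition \ref{p-K}(i) give
\begin{equation}\label{ana}
V(m\widehat q\,)(\nu,\cdot)=k_\nu^+*q,\qquad(VKf)(\nu,\cdot)=i\,k_\nu^-*h_f
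\end{equation}
for $q\in L^2(\R)$ and $f\in\HH$. Let $Z\in L^1(\R^2)\cap L^2(\R^2)$, and let $Z$ have compact support in the case of the lower sign. Then, by Fubini's theorem,
\begin{equation}\label{syn}
m^{\pm1}V^*Z=\widehat{q^\pm},\qquad\text{where}\quad q^\pm(t)=\iint_{\R^2}Z(\nu,s)k_\nu^\pm(t-s)\,d\nu\,ds.
\end{equation}

\begin{lemma}\label{l-ker}
For $\nu,s\in\R$ and $-\pi\le b\le\pi$,
\[
|k_\nu^\pm(s+ib)|\le C\exp\big(\mp\pi|\nu|/2-b\nu-|s|/2\big).
\]
\end{lemma}

\begin{proof}
For real $\lambda$ and $-1/2<\eta<1/2$, the number $\cosh\pi(\lambda+i\eta)$ has a positive real part, and its modulus lies between $|\sinh\pi\lambda|$ and $\cosh\pi\lambda$. So $m^{\pm1}$ are holomorphic in this strip, and
\[
|m(\lambda+i\eta)|^{\pm1}\le C\big(1+|\lambda|^{-1/2}\big)e^{\mp\pi|\lambda|/2}.
\]
Move the line of integration to $\R+i\eta$ and let $\eta\to\frac12\sgn s$. We get
\[
|k_\nu^\pm(s+ib)|\le Ce^{-|s|/2}\int_\R\big(1+|\lambda|^{-1/2}\big)e^{\mp\pi|\lambda|/2-b\lambda}e^{-(\lambda-\nu)^2/2}\,d\lambda.
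\]
It remains to note that $\mp\pi|\lambda|/2-b\lambda\le\mp\pi|\nu|/2-b\nu+2\pi|\lambda-\nu|$.
\end{proof}

\section{Problem formulation and main results}\label{s3}

As in \cite{FKh}, we extend all states evenly in $x_1$ and regard them as elements of $L^2(\R^2)$. Let $W^0$ be the extension of $w^0$. It is shown in \cite[Section 3]{FKh} that the extended end state of \eqref{eq}--\eqref{ic} equals $e^{T\Delta}W^0+\WW_u$, where
\begin{equation}\label{Wu}
\WW_u(x)=-\frac1{2\pi}\int_0^Te^{-\frac{|x|^2}{4\xi}}u(T-\xi)\,\frac{d\xi}\xi.
\end{equation}
This is the only fact from \cite{FKh} that we use. Put
\[
\mathcal R_T(0)=\{\WW_u\mid u\in L^\infty(0,T)\},\qquad\mathcal R_T^L(0)=\{\WW_u\mid\|u\|_\infty\le L\}.
\]

\begin{definition}
The cost of approaching $f\in L^2(\R^2)$ within $\eps>0$ in time $T$ is
\[
\CC_T(f,\eps)=\inf\big\{\|u\|_\infty\ \big|\ u\in L^\infty(0,T),\ \|f-\WW_u\|\le\eps\big\}.
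\]
\end{definition}

The cost of steering $W^0$ to within $\eps$ of a target $W^T$ is $\CC_T(W^T-e^{T\Delta}W^0,\eps)$. For real $f$, one may replace $u$ by $\re u$, so real controls give the same cost. Let $f_0$ be the orthogonal projection of $f$ onto $\HH$. Since $\WW_u\in\HH$, we have $\|f-\WW_u\|^2=\|f-f_0\|^2+\|f_0-\WW_u\|^2$. It is therefore enough to study $f\in\HH$. In these terms, the main theorem of \cite{FKh} says that $\CC_T(f,\eps)<\infty$ for all $f\in\HH$ and $\eps>0$.

\subsection{Controllability under a given bound on the control}

With a control $u$ we associate the odd function
\begin{equation}\label{v}
v(s)=u\Big(T-\frac T{\cosh s}\Big)\sgn s,\qquad s\in\R.
\end{equation}
The map $u\mapsto v$ is an isometry of $L^\infty(0,T)$ onto the space of odd functions in $L^\infty(\R)$.

\begin{theorem}\label{t-exact}
Let $T>0$ and $L>0$. Then $f\in\mathcal R_T^L(0)$ iff
\[
f\in\HH,\qquad Kf/m\in L^2(\R),\qquad|S(Kf/m)|\le L\sqrt T\,p\quad\text{a.e.}
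\]
In this case the control is unique, and it is given by \eqref{v} with $v=-S(Kf/m)/(\sqrt T\,p)$.
\end{theorem}

\subsection{Cost of approximate controllability}

Put $\varrho(\nu,s)=(\pi|\nu|+|s|)/2$. For $f\in\HH$ and $\eps>0$, define
\begin{equation}\label{Lam}
\Lambda_T(f,\eps)=\min\Big\{\Lambda\ge0\ \Big|\ \big\|\big(|VKf|-\Lambda e^{-\varrho}\big)_+\big\|\le\eps\Big\}.
\end{equation}
The norm in \eqref{Lam} is a continuous non-increasing function of $\Lambda$, and it tends to $0$ as $\Lambda\to\infty$ by dominated convergence. Thus $\Lambda_T(f,\eps)$ is finite. It is computed from an explicit integral transform of $f$ by solving one scalar equation. The next theorem is our main result.

\begin{theorem}\label{t-main}
There is an absolute constant $C$ with the following property. Let $T>0$, $f\in\HH$, $0<\delta<\eps$, and $\Lambda_\pm=\Lambda_T(f,\eps\pm\delta)$. Then
\begin{equation}\label{main}
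\frac{\Lambda_+}{C\ln(e+\Lambda_+/\delta)}\le\sqrt T\,\CC_T(f,\eps)\le C\Lambda_-\ln^2(e+\Lambda_-/\delta).
\end{equation}
In particular, $\overline{\mathcal R_T(0)}=\HH$.
\end{theorem}

No smoothness or decay of $f$ is assumed, and the upper bound is attained by a control constructed in the proof. We do not claim that the powers of the logarithms are optimal.

Theorem \ref{t-main} allows us to recognize the targets of polynomial cost directly. Write $f(x)=g(|x|^2/(4T))$. For $0<\beta<\pi/2$, we say that $f\in\mathcal A_\beta$ if $g$ coincides a.e. with a function that is holomorphic in the sector $|\arg r|<\beta$ and satisfies there, for some $C$,
\begin{equation}\label{sector}
|g(r)|\le C|r|^{\beta/\pi-1/2}\exp\Big(-|r|\sqrt{\sin^2\beta-\sin^2\arg r}\Big).
\end{equation}
Let $\beta_f$ be the supremum of such $\beta$, with $\beta_f=0$ if there are none.

\begin{theorem}\label{t-power}
Let $T>0$ and $f\in\HH$. Then
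\[
\limsup_{\eps\to0}\frac{\ln_+\CC_T(f,\eps)}{\ln(1/\eps)}=\frac\pi{2\beta_f}-1\in[0,\infty].
\]
In particular, the cost is bounded by a power of $1/\eps$ as $\eps\to0$ iff $f\in\mathcal A_\beta$ for some $\beta$.
\end{theorem}

For targets of finite smoothness, the worst cost is exponential. Put $\|f\|_{H^\gamma}=\|(1+|\sigma|^2)^{\gamma/2}\widehat f(\sigma)\|$.

\begin{theorem}\label{t-sob}
Let $T$, $R$ and $\gamma$ be positive, and let $\mathcal B$ be the set of all $f\in\HH$ that vanish for $|x|>R$ and satisfy $\|f\|_{H^\gamma}\le1$. Then
\[
\lim_{\eps\to0}\eps^{1/\gamma}\ln\sup_{f\in\mathcal B}\CC_T(f,\eps)=\frac{\pi R}4.
\]
\end{theorem}

This limit does not depend on $T$. The dependence on $T$ for a fixed target and a fixed tolerance is as follows.

\begin{theorem}\label{t-time}
Let $f\in\HH$ and $0<\eps<\|f\|$. Assume that the equation $\|f\|_{L^2(|x|>R)}=\eps$ has only one solution $R$. Then
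\[
\lim_{T\to0}T\ln\CC_T(f,\eps)=\frac{\pi R^2}8.
\]
\end{theorem}

By monotonicity, the assumption excludes at most countably many values of $\eps$. The exponent $\pi R^2/(8T)$ is $\pi/2$ times the exponent $R^2/(4T)$ in the heat kernel.

\subsection{Cost of approximate controllability to the origin}

The Fourier transform shows that $e^{T\Delta}W^0\in\HH$ iff $W^0\in\HH$. So the states approximately controllable to $0$ are exactly the radial ones. For each of them, the upper rate of growth of the cost depends only on $T$ and on the radius of the support.

\begin{theorem}\label{t-null}
Let $T>0$ and $W^0\in\HH\setminus\{0\}$. Let $R\in(0,\infty]$ be the least radius such that $W^0=0$ a.e. for $|x|>R$. Then
\[
\limsup_{\eps\to0}\frac{\ln\CC_T\big(-e^{T\Delta}W^0,\eps\big)}{\ln^{2/3}(1/\eps)}=3\left(\frac{R^2}{2\pi^2T}\right)^{1/3}.
\]
\end{theorem}

The cost of a null-controllable state stays bounded as $\eps\to0$. Hence only $W^0=0$ is null-controllable, which is \cite[Theorem 3.15]{FKh}.

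All theorems of this section are proved in Section \ref{s6}.

\section{Properties of the set $\mathcal R_T(0)$}\label{s4}

We begin with the form that the control operator takes after the transform $K$.

\begin{theorem}\label{t-form}
Let $u\in L^\infty(0,T)$, and let $v$ be given by \eqref{v}. Then $\WW_u\in\HH$ and
\begin{equation}\label{form}
K\WW_u=-\sqrt T\,m\,S(pv).
\end{equation}
\end{theorem}

\begin{proof}
Substitute $\xi=T/\cosh s$ in \eqref{Wu}. Since $\tanh s=2p(s)\sinh(s/2)$, we get
\[
\WW_u=-\frac1{2\pi}\int_0^\infty e^{-r\cosh s}v(s)\tanh s\,ds=-\sqrt T\int_\R E_s\,p(s)v(s)\,ds.
\]
The norms $\|E_s\|$ are bounded and $pv\in L^1(\R)$, so the last integral converges in $\HH$. Now apply \eqref{KE}.
\end{proof}

For $f\in\HH$ and $\mu\ge0$, put
\[
\tau_f(\mu)=\|Kf\|_{L^2(|\lambda|>\mu)}.
\]
The following two estimates are the source of all our lower bounds for the cost.

\begin{lemma}\label{l-nec}
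For $u\in L^\infty(0,T)$, $f\in\HH$, $\mu\ge0$ and $\eps>0$,
\begin{gather}
|VK\WW_u|\le C_1\sqrt T\,\|u\|_\infty(1+\varrho)e^{-\varrho},\label{nec1}\\
\tau_f(\mu)\le\eps+C\sqrt T\,e^{-\pi\mu/2}\,\CC_T(f,\eps),\label{nec2}
\end{gather}
where $C_1$ and $C$ are absolute constants.
\end{lemma}

\begin{proof}
By \eqref{form} and \eqref{ana}, $|(VK\WW_u)(\nu,\cdot)|=\sqrt T\,|k_\nu^+*(pv)|$. So \eqref{nec1} follows from Lemma \ref{l-ker}, \eqref{mp} and the identity
\[
\int_\R e^{-|s-t|/2-|t|/2}\,dt=(2+|s|)e^{-|s|/2}.
\]
If $\|f-\WW_u\|\le\eps$, then \eqref{form} gives $\tau_f(\mu)\le\eps+\sqrt T\,m(\mu)\|p\|\,\|u\|_\infty$. This yields \eqref{nec2}.
\end{proof}

Next we construct controls that depend linearly on the target. Set $\psi_\mu(\lambda)=\int_{-\mu}^\mu\chi(\lambda-\nu)^2\,d\nu$. This function is even, and the Gaussian tail bound gives
\begin{equation}\label{psi}
0\le1-\psi_\mu(\lambda)\le\exp\big(-(\mu-|\lambda|)_+^2\big).
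\end{equation}

\begin{lemma}\label{l-lin}
Let $f\in\HH$ and $0<b<\pi$. Assume that $h_f$ extends holomorphically to a neighbourhood of the strip $|\im z|\le b$ and that $|h_f(z)|\le Me^{-|\re z|/2}$ in the strip. Then for each $\mu>0$ there is a control $u$ such that
\[
K\WW_u=\psi_\mu Kf,\qquad\sqrt T\,\|u\|_\infty\le CM\mu\,e^{(\pi-b)\mu}.
\]
\end{lemma}

\begin{proof}
Put
\[
l_\nu(z)=\frac1{2\pi}\int_\R\cosh(\pi\lambda)\chi(\lambda-\nu)^2e^{i\lambda z}\,d\lambda
=\frac1{4\pi}\sum_\pm e^{i\nu(z\pm i\pi)-(z\pm i\pi)^2/4}
\]
and $q=\int_{-\mu}^\mu l_\nu*h_f\,d\nu$. Then $\widehat q=\psi_\mu m^{-2}\widehat h_f$. Hence $q$ is odd and $m\,Sq=\psi_\mu Kf$. For $b'=b\sgn\nu$, we have $|l_\nu(s+ib')|\le Ce^{(\pi-b)|\nu|-s^2/4}$. A shift of the line of integration gives
\[
|(l_\nu*h_f)(s)|=\left|\int_\R l_\nu(s-t+ib')h_f(t-ib')\,dt\right|\le CMe^{(\pi-b)|\nu|}e^{-|s|/2}.
\]
By \eqref{mp} and \eqref{form}, the control corresponding to $v=-q/(\sqrt T\,p)$ has both properties.
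\end{proof}

\begin{corollary}\label{c-bdd}
For $f\in\HH\cap L^\infty(\R^2)$, $\mu\ge1$ and every positive $\eps\ge\tau_f(\mu)+e^{-\mu}\|f\|$,
\[
\CC_T(f,\eps)\le C\|f\|_\infty\exp\big(\pi\mu/2+2\sqrt\mu\big).
\]
\end{corollary}

\begin{proof}
By \eqref{hdef}, $|h_f(t+ib)|\le2\sqrt T\,\|f\|_\infty\,p(t)/\cos b$ for $|b|<\pi/2$. Apply Lemma \ref{l-lin} with $\mu'=\mu+\sqrt\mu$ in place of $\mu$ and with $b=\pi/2-1/\mu'$. The resulting control satisfies
\[
\|u\|_\infty\le C\|f\|_\infty(\mu')^2e^{\pi\mu'/2}\le C\|f\|_\infty e^{\pi\mu/2+2\sqrt\mu}.
\]
By \eqref{psi}, its error is $\|(1-\psi_{\mu'})Kf\|\le\tau_f(\mu)+e^{-\mu}\|f\|$.
\end{proof}

\section{Example}\label{s5}

For Gaussian targets, the order of the cost can be found without any logarithmic loss.

\begin{example}
Let $f(x)=a_0e^{-\kappa|x|^2/(4T)}$, where $a_0\ne0$ and $0<\kappa<1$. Put
\[
\omega=\arccos\kappa,\qquad\alpha=\frac{\arccos\kappa}{\arcsin\kappa}.
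\]
We will show that, for all sufficiently small $\eps$,
\begin{equation}\label{gauss}
c\,\eps^{-\alpha}\le\CC_T(f,\eps)\le\frac{2|a_0|}{1-\kappa}\left(\frac{\sqrt2\,\|f\|}\eps\right)^\alpha.
\end{equation}
This agrees with Theorem \ref{t-power}, since $\beta_f=\arcsin\kappa$. For controls in $L^2(0,T)$, the exponent $\alpha$ follows from \cite[Theorem 4.1]{BG}, and so does the lower bound in \eqref{gauss}. The point here is that the same order is achieved by the elementary bounded controls
\begin{equation}\label{umu}
u_\mu(t)=-\frac{2a_0Te^{\omega\mu}}{T-\kappa(T-t)}\sin\left(\mu\arcosh\frac T{T-t}\right),\qquad\mu>0.
\end{equation}
Their form is suggested by Carleman's formula for analytic continuation (see \cite{Ai}).

Taking $z=i\omega$ in \eqref{KE}, we get
\[
Kf=B\,m(\lambda)\sinh\omega\lambda,\qquad B=\frac{a_0\sqrt{2\pi T}}{\sin(\omega/2)}.
\]
Hence $\tau_f(\mu)\ge ce^{-(\pi/2-\omega)\mu}$. Choose $\mu$ so that the right-hand side equals $2\eps$. Then \eqref{nec2} gives the lower bound in \eqref{gauss}.

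Adding the formulas \eqref{sech} for $z=s\pm i(\pi-\omega)$, we find that
\[
\frac{\cosh(s/2)}{\cosh s-\kappa}=\frac1{2\sin(\omega/2)}\int_\R P(\lambda)e^{i\lambda s}\,d\lambda,\qquad P(\lambda)=\frac{\cosh(\pi-\omega)\lambda}{\cosh\pi\lambda}.
\]
For the control \eqref{umu}, the function $pv$ equals the left-hand side multiplied by $-2a_0e^{\omega\mu}\sin\mu s$. So \eqref{form} yields
\[
K\WW_{u_\mu}=\tfrac12Be^{\omega\mu}m(\lambda)\big(P(\lambda-\mu)-P(-\lambda-\mu)\big).
\]
We have $P(\lambda)=e^{\omega\lambda}-Q(\lambda)$, where $Q(\lambda)=e^{\pi\lambda}\sinh(\omega\lambda)/\cosh\pi\lambda$. Therefore $K(f-\WW_{u_\mu})$ is the odd part of $Be^{\omega\mu}m(\lambda)Q(\lambda-\mu)$. Since $m(\lambda)^2\le2e^{-\pi\lambda}$ on $\R$,
\[
\|f-\WW_{u_\mu}\|^2\le2|B|^2e^{-(\pi-2\omega)\mu}\int_\R\frac{e^{\pi\lambda}\sinh^2\omega\lambda}{\cosh^2\pi\lambda}\,d\lambda=2e^{-(\pi-2\omega)\mu}\|f\|^2.
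\]
In the last step, $e^{\pi\lambda}$ was replaced by its even part. As $\|u_\mu\|_\infty\le2|a_0|e^{\omega\mu}/(1-\kappa)$, the upper bound in \eqref{gauss} follows for all $\eps<\|f\|$.

The example of \cite[Section 5]{FKh} leads to $a_0=-3/10$ and $\kappa=2/5$. Its cost is thus of the exact order $\eps^{-\alpha}$ with $\alpha\approx2.817$. For every $T$, a control \eqref{umu} with norm below $1.2\cdot10^6$ gives an error of at most $10^{-2}\|f\|$.
\end{example}

\section{Proofs of the theorems}\label{s6}

\begin{proof}[Proof of Theorem \ref{t-exact}]
By Theorem \ref{t-form}, the equality $f=\WW_u$ holds iff $f\in\HH$ and $Kf/m=-\sqrt T\,S(pv)$. It remains to use that $S$ is a unitary involution and that $\|u\|_\infty=\|v\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-main}]
The set $\{\varrho\le a\}$ has area $8a^2/\pi$. With $C_2=\|(1+\varrho)e^{-\varrho/2}\|$, we have
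\begin{equation}\label{tail}
\big\|(1+\varrho)e^{-\varrho}\one_{\{\varrho>a\}}\big\|\le C_2e^{-a/2},\qquad a>0.
\end{equation}

\emph{Upper bound.} Put $a=2\ln(e+C_2\Lambda_-/\delta)$ and
\[
Z=VKf\cdot\min\left(1,\frac{\Lambda_-e^{-\varrho}}{|VKf|}\right)\one_{\{\varrho\le a\}},
\]
with $Z=0$ where $VKf=0$. The function $Z$ is odd, $|Z|\le\Lambda_-e^{-\varrho}$, and
\[
|VKf-Z|\le\big(|VKf|-\Lambda_-e^{-\varrho}\big)_++\Lambda_-e^{-\varrho}\one_{\{\varrho>a\}}.
\]
By \eqref{Lam} and \eqref{tail},
\begin{equation}\label{err}
\|Kf-V^*Z\|=\|V^*(VKf-Z)\|\le(\eps-\delta)+\delta=\eps.
\end{equation}
Let $q=q^-$ be given by \eqref{syn}. Then $m\widehat q=V^*Z$, and so $q$ is odd. In the product $Zk_\nu^-$, the factor $e^{\pi|\nu|/2}$ from Lemma \ref{l-ker} cancels the factor $e^{-\pi|\nu|/2}$ from the bound for $Z$. Therefore
\[
|q(t)|\le C\Lambda_-\iint_{\{\varrho\le a\}}e^{-|s|/2-|t-s|/2}\,d\nu\,ds\le C\Lambda_-a^2e^{-|t|/2}.
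\]
Let $u$ correspond to $v=iq/(\sqrt T\,p)$. Then $\sqrt T\,\|u\|_\infty\le C\Lambda_-a^2$ by \eqref{mp}, and $K\WW_u=m\widehat q=V^*Z$ by \eqref{form}. In view of \eqref{err}, this proves the upper bound in \eqref{main}.

\emph{Lower bound.} Let $\|f-\WW_u\|\le\eps$. Put $M=\sqrt T\,\|u\|_\infty$ and $a=2\ln(e+C_1C_2M/\delta)$. By \eqref{nec1},
\[
\big(|VKf|-C_1M(1+a)e^{-\varrho}\big)_+\le|VK(f-\WW_u)|+C_1M(1+\varrho)e^{-\varrho}\one_{\{\varrho>a\}}.
\]
By \eqref{tail}, the norm of the right-hand side is at most $\eps+\delta$. Hence
\[
\Lambda_+\le C_1M(1+a)\le CM\ln(e+M/\delta),
\]
where we may take $C\ge1$. If $M\le\Lambda_+$, it follows that $\Lambda_+\le CM\ln(e+\Lambda_+/\delta)$. If $M>\Lambda_+$, the same inequality is trivial. Taking the infimum over $u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-power}]
For $\theta\in(0,1)$ and $\beta=\pi\theta/2$, consider the following conditions:
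\begin{enumerate}
\item[$(a_\theta)$] $\CC_T(f,\eps)\le C\eps^{1-1/\theta}$ for $0<\eps\le1$;
\item[$(b_\theta)$] $|VKf|\le Ce^{-\theta\varrho}$ on $\R^2$;
\item[$(c_\theta)$] $h_f$ extends holomorphically to a neighbourhood of the strip $|\im z|\le\pi/2+\beta$, and $|h_f(z)|\le Ce^{-\theta|\re z|/2}$ in the strip;
\item[$(d_\theta)$] $f\in\mathcal A_\beta$.
\end{enumerate}
We will show that each condition implies its neighbours in this list with any smaller parameter $\theta'$; we write $\beta'=\pi\theta'/2$. It then follows that the supremum of the $\theta$ satisfying $(a_\theta)$ is $2\beta_f/\pi$, the supremum of the empty set being $0$. This is the assertion of the theorem.

$(a_\theta)\Rightarrow(b_{\theta'})$. By \eqref{nec1}, for each $\eps\in(0,1]$,
\[
|VKf|\le\eps+C\eps^{1-1/\theta}(1+\varrho)e^{-\varrho}.
\]
At a given point, choose $\eps=e^{-\theta\varrho}$. We get $|VKf|\le C(1+\varrho)e^{-\theta\varrho}$.

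$(b_\theta)\Rightarrow(a_{\theta'})$. With the constant from $(b_\theta)$, we have
\[
\big(|VKf|-Ce^{(1-\theta)a}e^{-\varrho}\big)_+\le Ce^{-\theta\varrho}\one_{\{\varrho>a\}}.
\]
The norm of the right-hand side is $O(\sqrt a\,e^{-\theta a})$ as $a\to\infty$. Thus $\Lambda_T(f,\eps)\le\eps^{1-1/\theta-o(1)}$ as $\eps\to0$. Now apply Theorem \ref{t-main} with $\delta=\eps/2$.

$(b_\theta)\Rightarrow(c_{\theta'})$. Since $\widehat h_f=-imV^*VKf$, formula \eqref{syn} gives
\[
h_f(z)=-i\iint_{\R^2}(VKf)(\nu,s)\,k_\nu^+(z-s)\,d\nu\,ds
\]
for real $z$. For $z=t+ib$ with $|b|\le\pi$, Lemma \ref{l-ker} bounds the integrand by
\[
Ce^{-(\pi/2+\beta-|b|)|\nu|}\,e^{-\theta|s|/2-|t-s|/2}.
\]
So the integral is holomorphic for $|b|<\pi/2+\beta$, and it is $O(e^{-\theta|t|/2})$ for $|b|\le\pi/2+\beta'$.

$(c_\theta)\Rightarrow(b_\theta)$. Put $b=(\pi/2+\beta)\sgn\nu$. By \eqref{ana} and Lemma \ref{l-ker},
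\[
|(VKf)(\nu,s)|=\left|\int_\R k_\nu^-(s-t+ib)h_f(t-ib)\,dt\right|\le Ce^{-\beta|\nu|-\theta|s|/2}=Ce^{-\theta\varrho}.
\]

For the two remaining implications, let $G(y)=\int_0^\infty e^{-ry}g(r)\,dr$, $\re y>0$. Then $h_f(z)=2\sqrt T\sinh(z/2)\,G(\cosh z)$. The function $\cosh z$ maps the strip $|\im z|<\pi/2+\beta$ onto the domain $\Omega_\beta$ lying to the right of the hyperbola branch
\[
\Gamma_\beta:\quad y(t)=-\sin\beta\cosh t+i\cos\beta\sinh t,\qquad t\in\R,
\]
and it identifies only the points $z$ and $-z$. Since $h_f$ is odd, $(c_\theta)$ means that $G$ extends holomorphically to a neighbourhood of $\overline{\Omega_\beta}$ and
\begin{equation}\label{G}
|G(y)|\le C(1+|y|)^{-(1+\theta)/2},\qquad y\in\overline{\Omega_\beta}.
\end{equation}
For $|\phi|<\beta$, put $d_\beta(\phi)=\sqrt{\sin^2\beta-\sin^2\phi}$. We have
\begin{equation}\label{supp}
-\re\big(e^{i\phi}y(t)\big)=d_\beta(\phi)\cosh(t+t_\phi),\qquad\text{where}\quad\tanh t_\phi=\frac{\tan\phi}{\tan\beta}.
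\end{equation}

$(c_\theta)\Rightarrow(d_{\theta'})$. By \eqref{G} and \eqref{supp}, the function
\[
\widetilde g(r)=\frac1{2\pi i}\int_{\Gamma_\beta}e^{ry}G(y)\,dy
\]
is holomorphic for $|\arg r|<\beta$. By Fubini's theorem and Cauchy's formula, its Laplace transform at $y_0>0$ is $\frac1{2\pi i}\int_{\Gamma_\beta}G(y)(y_0-y)^{-1}dy=G(y_0)$. Hence $\widetilde g=g$ a.e. For $|\phi|\le\beta'$, the numbers $t_\phi$ are bounded, and $d_\beta(\phi)-d_{\beta'}(\phi)$ is bounded away from zero. So the right-hand side of \eqref{supp} is at least $d_{\beta'}(\phi)+c+c\cosh t$. For $\arg r=\phi$, this gives
\begin{align*}
|\widetilde g(r)|&\le Ce^{-|r|d_{\beta'}(\phi)-c|r|}\int_\R e^{-c|r|\cosh t}e^{(1-\theta)|t|/2}\,dt\\
&\le C|r|^{(\theta-1)/2}e^{-c|r|}e^{-|r|d_{\beta'}(\phi)}\le C|r|^{(\theta'-1)/2}e^{-|r|d_{\beta'}(\phi)},
\end{align*}
which is \eqref{sector} for $\beta'$.

$(d_\theta)\Rightarrow(c_{\theta'})$. Let $|\phi|<\beta$. Rotating the ray of integration to $\arg r=\phi$, we continue $G$ from the positive axis to the half-plane $\Pi_\phi=\{y\mid\re(e^{i\phi}y)>-d_\beta(\phi)\}$. There
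\begin{equation}\label{G2}
|G(y)|\le C\big(\re(e^{i\phi}y)+d_\beta(\phi)\big)^{-(1+\theta)/2}.
\end{equation}
Any two continuations agree, because the intersection of their half-planes is convex and contains the positive axis. By \eqref{supp}, the lines $\partial\Pi_\phi$ run through all the tangents to $\Gamma_\beta$. Hence $\bigcup_\phi\Pi_\phi=\Omega_\beta\supset\overline{\Omega_{\beta'}}$, and only large $y\in\overline{\Omega_{\beta'}}$ remain to be considered. For them, $|\arg y|\le\pi/2+\beta'+o(1)$. So $\re(e^{i\phi}y)\ge c|y|$ for one of the values $\phi=\pm(\beta+\beta')/2$. Now \eqref{G2} gives \eqref{G} for $\theta'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-sob}]
Fix $\eta\in(0,1)$.

\emph{Upper bound.} Let $R'>R$. Choose a smooth radial function $\varphi$ supported in $|x|<R'$ such that $0\le\varphi\le1$ and $\varphi=1$ for $|x|\le R$. Put $N=((1-\eta)\eps)^{-1/\gamma}$. For $f\in\mathcal B$, define $f_N$ by $\widehat f_N=\widehat f\,\one_{\{|\sigma|\le N\}}$, and let $F=\varphi f_N$. Then $F$ is radial, smooth and compactly supported, and
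\[
\|f-F\|=\|\varphi(f-f_N)\|\le N^{-\gamma}=(1-\eta)\eps,\qquad\|F\|\le1,\qquad\|F\|_\infty\le N.
\]
Fix an integer $k$ such that $2k-1\ge\gamma$ and $(1+\eta)^{-2k}<\eta/2$. The principal part of $A^k$ is $(-1/4)^k\sum_{|j|=2k}\frac{(2k)!}{j!}x^j\partial^j$, where $j$ is a multi-index. By the Cauchy--Schwarz inequality,
\[
\bigg|\sum_{|j|=2k}\frac{(2k)!}{j!}x^j\partial^jf_N\bigg|\le|x|^{2k}\bigg(\sum_{|j|=2k}\frac{(2k)!}{j!}|\partial^jf_N|^2\bigg)^{1/2},
\]
and the $L^2$-norm of the last factor is $\||\sigma|^{2k}\widehat f_N\|$. Consequently, for $N\ge1$,
\[
\|A^kF\|\le(R'/2)^{2k}\big\||\sigma|^{2k}\widehat f_N\big\|+C\|f_N\|_{H^{2k-1}}\le\big((R'/2)^{2k}+C/N\big)N^{2k-\gamma},
\]
where $C$ does not depend on $f$ or $N$. Put $\mu=(1+\eta)R'N/2$. Proposition \ref{p-K}(ii) gives
\[
\tau_F(\mu)\le\mu^{-2k}\|A^kF\|\le(\eta/2+C/N)\eps.
\]
Thus $\tau_F(\mu)+e^{-\mu}\|F\|\le\eta\eps$ for small $\eps$, uniformly in $f$. By Corollary \ref{c-bdd},
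\[
\CC_T(f,\eps)\le\CC_T(F,\eta\eps)\le CN\exp\big(\pi\mu/2+2\sqrt\mu\big).
\]
So the upper limit of the expression in the theorem is at most $(1+\eta)(1-\eta)^{-1/\gamma}\pi R'/4$. Let $\eta\to0$ and $R'\to R$.

\emph{Lower bound.} Let $0<R'<R$, and let $\varphi\ne0$ be a real smooth radial function supported in $R'<|x|<R$. Put $F=\varphi\cos(2\mu\ln|x|)$, and fix an integer $k\ge\gamma/2$. As $\mu\to\infty$, we have $\|F\|\to\|\varphi\|/\sqrt2$, and differentiation gives
\[
\|(A-\mu^2)F\|=O(\mu),\qquad\|(1-\Delta)^kF\|\le(1+o(1))(2\mu/R')^{2k}\|F\|.
\]
By the first estimate and Proposition \ref{p-K}(ii), the norm of $KF$ on $|\lambda|\le(1-\eta)\mu$ is $O(1/\mu)$. Hence $\tau_F((1-\eta)\mu)=(1+o(1))\|F\|$. By the second estimate and H\"older's inequality, $\|F\|_{H^\gamma}\le(1+o(1))(2\mu/R')^\gamma\|F\|$.

Take $\mu=(1-\eta)R'\eps^{-1/\gamma}/2$ and $f=F/\|F\|_{H^\gamma}\in\mathcal B$. Then
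\[
\tau_f\big((1-\eta)\mu\big)\ge(1+o(1))(1-\eta)^{-\gamma}\eps.
\]
Now \eqref{nec2} gives $\CC_T(f,\eps)\ge c\,\eps\,e^{\pi(1-\eta)\mu/2}$ for small $\eps$. So the lower limit is at least $(1-\eta)^2\pi R'/4$. Again let $\eta\to0$ and $R'\to R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-time}]
Here $K$, $A$ and $\tau_f$ depend on $T$. We have
\[
16T^2A=|x|^4+4T|x|^2-4T^2(x\cdot\nabla+1)^2.
\]
Let $F$ be radial, smooth and compactly supported. By Proposition \ref{p-K}(ii), for $k=0,1,\dots$,
\[
\int_\R(4T\lambda)^{2k}|KF|^2\,d\lambda=\big\langle(16T^2A)^kF,F\big\rangle\to\int_{\R^2}|x|^{4k}|F|^2\,dx\qquad\text{as }T\to0.
\]
Thus all moments of the image of the measure $|KF|^2d\lambda$ under $\lambda\mapsto(4T\lambda)^2$ converge to those of the image of $|F|^2dx$ under $x\mapsto|x|^4$. The latter measure has compact support, so it is determined by its moments, and the measures converge weakly. It also has no atoms. Therefore
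\begin{equation}\label{weak}
\tau_F\big(R_1^2/(4T)\big)\to\|F\|_{L^2(|x|>R_1)}\qquad\text{as }T\to0
\end{equation}
for every $R_1>0$. Both sides of \eqref{weak} are $1$-Lipschitz functions of $F\in\HH$. By density, \eqref{weak} holds for all $F\in\HH$.

Put $\mu=R_1^2/(4T)$. If $R_1<R$, then $\tau_f(\mu)-\eps$ has a positive limit, and \eqref{nec2} gives $\liminf T\ln\CC_T(f,\eps)\ge\pi R_1^2/8$. If $R_1>R$, choose a bounded $F\in\HH$ with $\|f-F\|+\|F\|_{L^2(|x|>R_1)}<\eps$. By \eqref{weak} and Corollary \ref{c-bdd}, for small $T$,
\[
\CC_T(f,\eps)\le\CC_T\big(F,\eps-\|f-F\|\big)\le C\|F\|_\infty\exp\big(\pi\mu/2+2\sqrt\mu\big).
\]
Hence $\limsup T\ln\CC_T(f,\eps)\le\pi R_1^2/8$. It remains to let $R_1\to R$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-null}]
Put $f=-e^{T\Delta}W^0$, $W^0(x)=g^0(r)$, $r_0=R^2/(4T)$, and $D(a)=\frac32(4a)^{1/3}$. For $a,\delta>0$ and $\mu\ge0$,
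\begin{equation}\label{young}
D(a)\mu^{2/3}\le\delta\mu+2a/\delta^2,\qquad\text{with equality if }\delta^3\mu=4a.
\end{equation}
The substitution $\eps=e^{-\pi\mu/2}$ turns the assertion into the equality $\ell=D(r_0)$, where
\[
\ell=\limsup_{\mu\to\infty}\mu^{-2/3}\ln\CC_T\big(f,e^{-\pi\mu/2}\big).
\]
For $y>0$, we have $e^{T\Delta}e^{-ry}=\zeta e^{(\zeta-1)r}$ with $\zeta=1/(1+y)$. Since $e^{T\Delta}$ is self-adjoint, it follows for real $z$ that
\begin{equation}\label{hH}
h_f(z)=-2\sqrt T\sinh(z/2)\,\zeta H(\zeta),\qquad\zeta=\frac1{2\cosh^2(z/2)},
\end{equation}
where $H(\zeta)=\int_0^\infty e^{\zeta r}e^{-r}g^0(r)\,dr$. The function $H$ is holomorphic for $\re\zeta<1$ and bounded for $\re\zeta\le0$.

\emph{Proof that $\ell\le D(r_0)$.} We may assume that $r_0<\infty$. Then $H$ is entire and $|H(\zeta)|\le Ce^{r_0|\zeta|}$, so \eqref{hH} continues $h_f$ to $|\im z|<\pi$. Let $0<\delta\le1$ and $z=t+ib$ with $|b|\le\pi-\delta$. Then
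\[
|\cosh(z/2)|^2=\sinh^2(t/2)+\cos^2(b/2)\ge\sin^2(\delta/2)\cosh^2(t/2).
\]
In particular, $|\zeta|\le2/\delta^2+1$, and
\[
|h_f(z)|\le Me^{-|t|/2},\qquad M=C\delta^{-2}e^{2r_0/\delta^2}.
\]
Shifting the line of integration in $\widehat h_f$, we get $|Kf(\lambda)|\le CMe^{-(\pi/2-\delta)|\lambda|}$. By Lemma \ref{l-lin} and \eqref{psi}, for each $\mu>0$ there is a control with
\[
\|u\|_\infty\le CM\mu e^{\delta\mu},\qquad\|f-\WW_u\|=\|(1-\psi_\mu)Kf\|\le CMe^{\delta\mu}e^{-\pi\mu/2},
\]
where $C$ does not depend on $\delta$ or $\mu$. For large $\mu$, choose $\delta=(4r_0/\mu)^{1/3}$. By \eqref{young}, the two bounds become $\exp\big((D(r_0)+o(1))\mu^{2/3}\big)$ and $\exp\big(-(\pi/2+o(1))\mu\big)$, respectively. Hence $\ell\le D(r_0)$.

\emph{Proof that $\ell\ge D(r_0)$.} Let $0<r_1<\infty$ and $\ell<D(r_1)$. It suffices to show that $r_0\le r_1$. Choose $D_1\in(0,D(r_1))$ with $D_1>\ell$. By \eqref{nec2} with $\eps=e^{-\pi n/2}$,
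\[
\tau_f(n)\le C\exp\big(-\pi n/2+D_1n^{2/3}\big),\qquad n=0,1,\dots
\]
Split the integral $h_f=S(mKf)$ over the sets $n\le|\lambda|<n+1$. We see that $h_f$ extends holomorphically to $|\im z|<\pi$. With $\delta=\pi-|\im z|$, inequality \eqref{young} gives
\begin{equation}\label{hgrow}
|h_f(z)|\le C\sum_{n=0}^\infty e^{-\delta n+D_1n^{2/3}}\le Ce^{2r_1/\delta^2}\sum_{n=0}^\infty e^{(D_1-D(r_1))n^{2/3}}\le Ce^{2r_1/\delta^2}.
\end{equation}
The map $z\mapsto\zeta$ in \eqref{hH} sends this strip onto $\mathbb C\setminus(-\infty,0]$ and identifies only $z$ and $-z$. The function $h_f(z)/\sinh(z/2)$ is even and holomorphic in the strip. So \eqref{hH} continues $H$ to $\mathbb C\setminus(-\infty,0]$. The intersection of this domain with the half-plane $\re\zeta<1$ is connected, and therefore $H$ is entire.

Let $\zeta\to\infty$ with $\re\zeta\ge0$. We may take $z=i\pi-2i\arcsin\big((2\zeta)^{-1/2}\big)$. Then $|\sinh(z/2)|\to1$ and
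\[
\delta=(1+o(1))\sqrt{2/|\zeta|}\,\cos\big(\tfrac12\arg\zeta\big).
\]
By \eqref{hH} and \eqref{hgrow},
\[
\ln|H(\zeta)|\le\frac{(r_1+o(1))|\zeta|}{\cos^2(\frac12\arg\zeta)}.
\]
Thus $H$ is of exponential type. For each $r_2>r_1$, the function $e^{-r_2\zeta}H(\zeta)$ is bounded on the imaginary axis and on the positive real axis. By the Phragm\'en--Lindel\"of principle in the two quadrants, it is bounded for $\re\zeta\ge0$. Consequently, $|H(\zeta)|\le Ce^{r_2|\zeta|}$ in $\mathbb C$. On the imaginary axis, $H$ is a Fourier integral of the function $e^{-r}g^0(r)\in L^2(0,\infty)$. By the Paley--Wiener theorem, $g^0=0$ a.e. for $r>r_2$. Hence $r_0\le r_1$.
\end{proof}

\end{document}
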